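# Private Submodular Maximization at the Price of the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private submodular maximization selects $k$ out of $n$ items on behalf of $m$ users. In general, its additive error must grow linearly with $k$. We show that this dependence disappears when the users' marginal gains are positive semidefinite quadratic forms in public $d$-dimensional item vectors. First, we give a polynomial-time $(\epsilon,\delta)$-private algorithm for every matroid constraint, with ratio $1-1/e-\alpha$ and additive error $O(\epsilon^{-1}d\sqrt{\log n\log(1/\delta)}\log^{7/2}(1/\alpha))$. Second, we prove that this error is optimal up to a constant factor for fixed $\alpha$ and a wide range of parameters. Third, for a cardinality constraint, we obtain error nearly linear in $d$ in time $\widetilde O(nd+md^2+d^\omega)$. Without positive semidefiniteness, the optimal dependence on $d$ becomes quadratic.

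## 1 Introduction

Submodular functions describe diminishing returns, and they are standard objectives in summarization, recommendation and sensor placement. Under a cardinality or matroid constraint, a monotone submodular function can be maximized within a factor $1-1/e$ [NWF78, CCPV11]. The objective is often a sum $f=f_1+\dots+f_m$ of sensitive user utilities with values in $[0,1]$. Differential privacy then forces an additive error of order $k\log(n/k)/\epsilon$ when $k$ items are selected [GLM+10, CNN23]. So a useful guarantee requires more users than selected items.

Items usually come with feature vectors. Liu, Qin, Song, Wang and Zhao [LQS+23] model this by a *quadratic embedding*: the marginal gain of item $i$ at a set $S$ is $u_i^\top h(S)u_i$, where $u_i\in\mathbb R^d$ and $h(S)$ is taken to be positive semidefinite (PSD) for monotone objectives. Their aim is an algorithm that is both fast and private. They use the embedding to accelerate greedy steps, but they privatize each step separately. Their stated privacy error grows like $k^{3/2}$ and does not benefit from a small $d$.

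We ask whether the embedding lowers the price of privacy itself. It does, and the price is linear in $d$, although $h(S)$ has order $d^2$ free entries for each of the $2^n$ sets $S$.

**Our Results.** We consider sums of user utilities, each with its own private map $h_j$ over common public vectors $u_i$. Section 3 gives the definitions.

**Theorem 1.1** (Main result, informal version of Theorems 6.4 and 7.5). *For PSD embeddings and any matroid, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm that returns an independent set $S$ with*
$$\mathbb E f(S)\ge(1-1/e-\alpha)\,\mathrm{OPT}-O\Big(\frac{d\sqrt{\log n\,\log(1/\delta)}}{\epsilon}\log^{7/2}\frac1\alpha\Big).$$
*Conversely, consider a cardinality constraint with $k^2\le n\le e^{c_1d}$ and $\delta\le\epsilon/n$, where $c_1>0$ is a small constant. Every $(\epsilon,\delta)$-DP algorithm with a constant approximation ratio has additive error $\Omega(\min\{k,d\}\log n/\epsilon)$.*

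For fixed $\alpha$, the best previous error is $O(k\log n/\epsilon)$ [GKK+24]. Together with that bound, Theorem 1.1 determines the optimal error in the stated range, for $\delta\ge n^{-O(1)}$:
$$\Theta\big(\min\{k,d\}\log n/\epsilon\big).$$
Our running time is polynomial in $\log(1/\alpha)$. Since $\mathrm{OPT}\le m$, we also get the ratio exactly $1-1/e$, at the cost of a factor polylogarithmic in $m$ in the error.

Nearly the same error is attainable very quickly.

**Theorem 1.2** (Informal version of Theorem 6.5). *For PSD embeddings, a cardinality constraint and fixed $\alpha$, there is an $(\epsilon,\delta)$-DP algorithm with ratio $1-1/e-\alpha$ and additive error $\widetilde O(d\log(1/\delta)/\epsilon)$. It evaluates each $h_j$ polylogarithmically many times and takes $\widetilde O(nd+md^2+d^\omega)$ further time.*

By comparison, [LQS+23] evaluates $h$ at $k$ sets, and its stated running time contains the terms $kn+kd^2$.

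Finally, positive semidefiniteness is what makes the price linear.

**Theorem 1.3** (Informal version of Theorem 6.6). *If the matrices $h_j(S)$ may be indefinite, the optimal error under a cardinality constraint $k\ge d^2$ is $d^2/\epsilon$ up to logarithmic factors.*

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 explains the ideas, and Section 5 collects known tools. Section 6 presents the algorithms. Section 7 analyzes the main algorithm and proves the lower bound. Section 8 concludes. The appendix proves Theorems 6.5 and 6.6.

## 2 Related Work

**Submodular functions.** Our main algorithm uses the non-oblivious weighting of Filmus and Ward [FW14], in the continuous form of [ZDC+22]. The outer loop of our fast algorithm is a form of threshold sampling [BV14, BRS19, FMZ19]. The quadratic embedding model is from [LQS+23].

**Differential privacy.** Gupta, Ligett, McSherry, Roth and Talwar [GLM+10] introduced private maximization of a sum of bounded submodular functions. Matroids were treated in [CNZ21], and pure privacy with optimal error in [GKK+24]. General low-sensitivity objectives are studied in [MBKK17, RY20, ZM26]. All these bounds are at least linear in the solution size. Our Lemma 6.2 is a version of the telescoping argument of [GLM+10], and our lower bound adapts their packing instance to low dimension. Shaping Gaussian noise to the geometry of the queries is a known principle [NTZ13].

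**Sketching.** Blocki, Blum, Datta and Sheffet [BBDS12] showed that a Gaussian sketch of a regularized covariance matrix is itself private. Our fast estimator uses their mechanism. Bounding leverage scores through uniform samples is an idea of [CLM+15]. Our regularizer combines such samples with two devices from bandit learning, barrier regularization [AHR08] and power regularization [AB09].

## 3 Preliminary

### 3.1 Notations

We write $\overline S=[n]\setminus S$, and $\mathbf 1_S$ for the indicator vector of $S$. For a set function $g$, let $\Delta_g(i|S)=g(S\cup\{i\})-g(S)$, which is zero for $i\in S$. The pseudoinverse of $A$ is $A^+$. Two $d\times d$ matrices can be multiplied in time $O(d^\omega)$. The notation $\widetilde O$ hides factors polylogarithmic in $n,m,d,1/\alpha$. Real arithmetic, elementary functions, and uniform and Gaussian samples have unit cost.

For $z\in\mathbb R^n_{\ge0}$, the random set $R(z)$ contains each $i$ independently with probability $1-e^{-z_i}$.

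### 3.2 Representation of $f(S)$

The vectors $u_1,\dots,u_n\in\mathbb R^d$ are public, and $n\ge8$.

**Definition 3.1** (Embedded utility). A *utility* is a monotone submodular function $g:2^{[n]}\to[0,1]$ with $g(\emptyset)=0$. A *quadratic embedding* of $g$ is a map $h$ from sets to symmetric $d\times d$ matrices such that
$$\Delta_g(i|S)=u_i^\top h(S)u_i\qquad\text{for all }S\text{ and }i\notin S.$$
The embedding is *PSD* if $h(S)\succeq0$ for all $S$.

We assume no bound on $\|u_i\|$ or $\|h(S)\|$, and no condition on $u_i^\top h(S)u_i$ for $i\in S$. Embeddings are PSD unless stated otherwise.

For example, suppose that a user likes item $i$ independently with probability $u_i^\top Au_i$, where $A\succeq0$ is private. The probability $g(S)$ of liking some item of $S$ has the embedding $h(S)=(1-g(S))A$. Diagonal matrices $A$ already give every such model whose probability matrix has nonnegative rank at most $d$.

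### 3.3 Goal

A dataset consists of $m$ utilities $f_j$ with embeddings $h_j$, which the algorithm can evaluate. Let $f=\sum_jf_j$. Given a public matroid with independence polytope $P$, let $\mathrm{OPT}$ be the largest value of $f$ on an independent set. An algorithm has *ratio* $c$ and *error* $\mathcal E$ if it returns an independent set $S$ with $\mathbb Ef(S)\ge c\,\mathrm{OPT}-\mathcal E$.

Let $G(z)=\mathbb Ef(R(z))$. Since $\partial_iG(z)=\mathbb E\Delta_f(i|R(z))$, we have
$$\frac{\mathrm d}{\mathrm ds}G(sx)=\mathbb E\sum_ix_i\Delta_f(i|R(sx)).\tag{1}$$

### 3.4 Differential Privacy

Two datasets are *neighbors* if they differ in one pair $(f_j,h_j)$.

**Definition 3.2** ([DR14, BS16]). An algorithm is *$(\epsilon,\delta)$-DP* if its output laws $\mathcal P,\mathcal P'$ on neighbors satisfy $\mathcal P(A)\le e^\epsilon\mathcal P'(A)+\delta$ for all events $A$. It is *$\rho$-zCDP* if their Rényi divergence of order $p$ is at most $p\rho$ for all $p>1$.

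Throughout, $\epsilon,\rho\in(0,1]$ and $\delta\le1/e$.

**Lemma 3.3** ([DR14, BS16]).
1. *Adding independent $N(0,\sigma^2)$ noise to each coordinate of a statistic with $\ell_2$-sensitivity $b$ is $b^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition and are preserved by post-processing.*
2. *If $\rho=\epsilon^2/(9\ln(1/\delta))$, then $\rho$-zCDP implies $(\epsilon,\delta)$-DP.*
3. *For datasets differing in $w$ users, $\rho$-zCDP gives $\mathrm{KL}(\mathcal P\|\mathcal P')\le w^2\rho$, and $(\epsilon,\delta)$-DP gives $\mathcal P(A)\le e^{w\epsilon}(\mathcal P'(A)+\delta/\epsilon)$.*

## 4 Technique Overview

**Sampling bounds a user's matrix.** After we sample a set $R$ at rates $x$, a user has little left to gain from the same distribution: $\sum_ix_i\Delta_{f_j}(i|R)$ is typically $O(1)$. This sum equals $\mathrm{tr}[\Sigma h_j(R)]$ for $\Sigma=\sum_{i\notin R}x_iu_iu_i^\top$. The Frobenius norm of a PSD matrix is at most its trace, so after whitening by $\Sigma$ each user contributes a matrix of constant norm. One Gaussian perturbation then releases all $n$ marginal gains. The noise on item $i$ has scale $\ell_i=u_i^\top\Sigma^+u_i$, and $\sum_{i\notin R}x_i\ell_i\le d$. This is where $d$ replaces $k$.

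**A regularizer that follows the noise.** The optimal items may have very large $\ell_i$. Forced exploration would repair this but lose a factor $1/\alpha$. We instead run an online learner whose regularizer is modeled on $\ln\det\sum_ix_i^{1-1/\ln n}u_iu_i^\top$. Its curvature in coordinate $i$ is at least of order $\ell_i/(x_i\ln n)$. The total noise variance, measured against this curvature, is $O(d\ln n)$. The relevant range of the regularizer is $d\ln(1/\alpha)$. The error is governed by the geometric mean of these two quantities.

**Items that have been sampled.** The embedding says nothing about items in $R$, and deleting them can change $\Sigma$ drastically. We therefore average the regularizer over sparse random subsets of the items. The complement of $R$ contains several independent subsets of this kind, so its leverage scores rarely exceed a multiple of the average.

**The sketch as the mechanism.** The fast algorithm releases a few Gaussian vectors whose covariance is the whitened matrix plus a ridge. The ridge provides privacy, and it biases the estimates only upward. So good items are not discarded, and the total bias is again proportional to $d$.

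## 5 Tools from Previous Works

**Lemma 5.1** (Rounding, [CCPV11, CVZ10]). *Given $x\in P$, one can sample an independent set $S$ in polynomial time, without access to $f$, such that $\mathbb Ef(S)$ is at least the multilinear extension of $f$ at $x$. In particular, $\mathbb Ef(S)\ge G(x)$.*

**Lemma 5.2** (Frank–Wolfe, [Jag13]). *Let $V$ be concave on $P$, with second partial derivatives at most $M$ in absolute value. Using $O(1+n^2M/\zeta)$ gradients and linear optimizations over $P$, one can find $x\in P$ with $\langle\nabla V(x),y-x\rangle\le\zeta$ for all $y\in P$.*

**Lemma 5.3** (Subspace embedding, [Tro11]). *Given $\Sigma$ as a sum of at most $n$ outer products of vectors in $\mathbb R^d$, one can compute $\widetilde\Sigma\succeq0$ in time $(nd+d^\omega)\,\mathrm{polylog}(nd/\beta)$ such that $\Sigma\preceq\widetilde\Sigma\preceq2\Sigma$ with probability at least $1-\beta$.*

For $\theta\in\mathbb R^n_{>0}$ and $B\subseteq[n]$, let $\Sigma(\theta,B)=\sum_{i\in B}\theta_iu_iu_i^\top$. Define $\ell_i(\theta,B)=u_i^\top\Sigma(\theta,B)^+u_i$ for $i\in B$, and $\ell_i(\theta,B)=0$ otherwise. Let $\Psi_B(\theta)$ be the log-determinant of $\Sigma(\theta,B)$ restricted to its range. This range does not depend on $\theta$, and we denote its dimension by $r_B\le d$.

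**Lemma 5.4** (Leverage scores).
1. *$\Psi_B$ is concave, $\partial_i\Psi_B=\ell_i$, and $|\partial_i\partial_l\Psi_B|\le\ell_i\ell_l$.*
2. *$\Psi_B(c\theta)=\Psi_B(\theta)+r_B\ln c$, $\ \ell_i(c\theta,B)=\ell_i(\theta,B)/c$, and $\sum_i\theta_i\ell_i=r_B$.*
3. *If $i\in B\subseteq B'$ and $\theta\le\theta'$, then $\ell_i(\theta',B')\le\ell_i(\theta,B)\le1/\theta_i$.*

The first two parts are the usual calculus of $\ln\det$. The third follows from $\ell_i(\theta,B)=\sup_v\{2\langle v,u_i\rangle-v^\top\Sigma(\theta,B)v\}$ for $i\in B$.

## 6 Estimators and Main Algorithm

Section 6.1 bounds the contribution of one user, and Section 6.2 constructs the regularizer. Section 6.3 gives the main algorithm. Sections 6.4 and 6.5 give the fast algorithm and its extension.

### 6.1 The Contribution of One User

**Lemma 6.1** (Whitening). *Let $\Sigma=CC^\top$, where $C$ has full column rank. Let $h\succeq0$ and let $u$ lie in the range of $\Sigma$. Then $W=C^\top hC$ and $\hat u=C^+u$ satisfy*
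$$\hat u^\top W\hat u=u^\top hu,\qquad\|\hat u\|^2=u^\top\Sigma^+u,\qquad\|W\|_F\le\mathrm{tr}[W]=\mathrm{tr}[\Sigma h].$$

*Proof.* The three claims follow from $C\hat u=u$, from $\Sigma^+=(C^+)^\top C^+$, and from $W\succeq0$, respectively. ∎

**Lemma 6.2** (Saturation). *Let $g$ be a utility, let $z\in\mathbb R^n_{\ge0}$, and let $s\ge\|z\|_1$ be a positive integer. Start from any set $S_0$, and obtain $S_{a+1}$ from $S_a$ by an independent draw that adds item $i$ with probability $z_i/s$ and adds nothing with the remaining probability. Then $Z=\sum_iz_i\Delta_g(i|S_{s-1})$ satisfies $\mathbb Ee^{Z/2}\le2$. The same bound holds for $Z=\sum_iz_i\Delta_g(i|R(z))$.*

*Proof.* Let $Z_a=\frac1s\sum_iz_i\Delta_g(i|S_a)$. Since $2-g(S_a)\in[1,2]$,
$$\mathbb E[2-g(S_{a+1})\mid S_0,\dots,S_a]=2-g(S_a)-Z_a\le(2-g(S_a))e^{-Z_a/2}.$$
Hence $M_a=(2-g(S_a))\exp(\frac12\sum_{b<a}Z_b)$ is a supermartingale with $M_0\le2$. By submodularity $Z_a$ is nonincreasing, so $M_s\ge e^{sZ_{s-1}/2}=e^{Z/2}$. This proves the first claim.

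For the second, take $S_0=\emptyset$ and let $s\to\infty$. The law of $S_{s-1}$ converges to that of $R(z)$, and there are finitely many sets. ∎

### 6.2 A Potential That Tolerates Deletions

Fix $\alpha\in(0,1/4]$ and set
$$J=\lceil\log_2(1/\alpha)\rceil,\qquad q=\frac1{eJ},\qquad K=\frac8q,\qquad N=\Big\lceil\frac{16}q\ln\frac{n^{n+1}}\alpha\Big\rceil.$$
A *mask* is a random set containing each item independently with probability $q$. Draw independent masks $B_1,\dots,B_N$, and let $\Psi=\frac1N\sum_a\Psi_{B_a}$.

**Lemma 6.3** (Good masks). *With probability at least $1-\alpha$ over the masks, the following holds for all $\theta\in[1/n,2]^n$, $z\in[0,1]^n$ and $i\in[n]$:*
$$\Pr\big[\ell_i(\theta,\overline{R(z)})>K\,\partial_i\Psi(\theta)\big]\le\alpha.$$

*Proof.* Call $\theta'$ a grid point if its coordinates are powers of two in $[1/(2n),2]$. There are at most $n^n$ grid points. For a mask $B$, let $\nu_i(\theta')$ be a median of $\ell_i(\theta',B\cup\{i\})$.

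This variable is independent of the event $i\in B$. So each $B_a$ satisfies $\ell_i(\theta',B_a)\ge\nu_i(\theta')$ with probability at least $q/2$. By the Chernoff bound, at least $qN/4$ masks do so, except with probability $e^{-qN/16}$. By a union bound, with probability at least $1-\alpha$,
$$\partial_i\Psi(\theta')\ge q\,\nu_i(\theta')/4\qquad\text{for all }i\text{ and all grid points }\theta'.$$

Assume this event. Given $\theta$, choose a grid point with $\theta'\le\theta\le2\theta'$. Lemma 5.4 gives $\partial_i\Psi(\theta)\ge\partial_i\Psi(\theta')/2$, so $\nu_i(\theta')\le K\partial_i\Psi(\theta)$.

The set $\overline{R(z)}$ contains each item independently with probability at least $1/e=Jq$. We can therefore couple it with $J$ fresh independent masks $B^{(1)},\dots,B^{(J)}$ so that it contains all of them. If $i\in R(z)$, its leverage score is zero. Otherwise Lemma 5.4 gives
$$\ell_i(\theta,\overline{R(z)})\le\min_{b\le J}\ell_i(\theta',B^{(b)}\cup\{i\}).$$
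The right side exceeds $\nu_i(\theta')$ with probability at most $2^{-J}\le\alpha$. ∎

Let $\gamma=1/\ln n\le1/2$. For $x\in[0,1]^n$, define
$$\theta_i(x)=(x_i+1/n)^{1-\gamma},\qquad\Phi(x)=\Psi(\theta(x)).$$
The function $\Phi$ is concave, because $\Psi$ is concave and nondecreasing and each $\theta_i$ is concave. We also have
$$\theta_i(x)\in[1/n,2],\qquad\tfrac12(x_i+1/n)\le\theta_i(x)\le e\,(x_i+1/n).\tag{2}$$

### 6.3 Private Maximization over a Matroid

Let $\Lambda=\ln(1/\alpha)$, and set
$$L=e\big(1+2\ln\tfrac2\alpha\big),\quad T=\lceil(m+n)^2\Lambda\ln n\rceil,\quad\sigma=L\sqrt{2T/\rho},\quad\eta=\frac{\sqrt{\gamma\Lambda/T}}{K\sigma}.$$

**Algorithm 1** (Private maximization over a matroid).

1. Draw the masks, which define $\Psi$ and $\Phi$.
2. For $t=1,\dots,T$:
   - (a) Let $V_t(x)=\Phi(x)+\eta\sum_{t'<t}\langle g_{t'},x\rangle$. Find $x_t\in P$ with $\langle\nabla V_t(x_t),y-x_t\rangle\le1/T$ for all $y\in P$. Put $\theta=\theta(x_t)$.
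   - (b) Draw $s\in[\alpha,1]$ with density $1/(s\Lambda)$, and draw $R=R(sx_t)$.
   - (c) Factor $\Sigma(\theta,\overline R)=CC^\top$ with $C$ of full column rank. Put $\hat u_i=C^+u_i$.
   - (d) Let $W_j=s\,C^\top h_j(R)C$. If $\mathrm{tr}[W_j]>L$, replace $W_j$ by $0$.
   - (e) Release $\widetilde W=\sum_jW_j+\sigma\Gamma$, where $\Gamma$ has independent $N(0,1)$ entries.
   - (f) Set $g_{t,i}=e^{s-1}\hat u_i^\top\widetilde W\hat u_i$ if $i\notin R$ and $\ell_i(\theta,\overline R)\le K\partial_i\Psi(\theta)$. Otherwise set $g_{t,i}=0$.
3. Choose $t\in[T]$ uniformly, and round $x_t$ by Lemma 5.1.

**Theorem 6.4** (Formal version of the upper bound in Theorem 1.1). *Algorithm 1 is $\rho$-zCDP. Its running time and its number of oracle calls are polynomial in $n,m,d,\log(1/\alpha)$. It returns an independent set $S$ with*
$$\mathbb Ef(S)\ge(1-1/e-4\alpha)\,\mathrm{OPT}-O\big(d\sqrt{\ln n/\rho}\;\ln^{7/2}(1/\alpha)\big).$$

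The proof is in Section 7. The $(\epsilon,\delta)$ form follows from Lemma 3.3.

### 6.4 A Fast Algorithm for Cardinality Constraints

Let $1\le k\le n$ and $\alpha\in(0,1/8]$. The following parameters are used only here and in the appendix:
$$N_{\rm lev}=\lceil\log_{1+\alpha}(2mk)\rceil,\quad N_{\rm bad}=N_{\rm lev}\Big(1+\Big\lceil\frac{\ln n}\alpha\Big\rceil\Big),\quad s=\Big\lceil\frac{\alpha k}{N_{\rm bad}}\Big\rceil,\quad T=\Big\lceil\frac{2N_{\rm bad}}\alpha\Big\rceil,$$
$$\beta=\frac\alpha{3T},\quad L=4\ln\frac{2m}\beta,\quad t=\Big\lceil\frac{72}{\alpha^2}\ln\frac{2n}\beta\Big\rceil,\quad p=1+\frac{\ln(e/\delta)}\epsilon,\quad\mu=4Lp\sqrt{tT}.$$
A *draw from $X$* adds an independent uniform element of $X$ to $S$. Draws are made with replacement.

**Algorithm 2** (Fast private maximization). Start with $S=\emptyset$. For $l=1,\dots,N_{\rm lev}$, set $\tau=m(1+\alpha)^{-l}$ and $X=\overline S$, and repeat the following round while $X\ne\emptyset$:

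1. If more than $k-s$ draws have been made in total, return $S$.
2. Make $s-1$ draws from $X$.
3. Let $\pi=\mathrm{Estimate}(S,X)$ and $X'=\{i\in X\setminus S:\pi_i\ge\tau\}$.
4. If $|X'|\ge(1-\alpha)|X|$, call the round *good* and make one more draw from $X$.
5. Replace $X$ by $X'$.

After the last level, return $S$.

**Procedure** $\mathrm{Estimate}(S,X)$.

1. Apply Lemma 5.3 to $\Sigma=\frac s{|X|}\sum_{i\in X\setminus S}u_iu_i^\top$. Factor $\widetilde\Sigma=CC^\top$ with $C$ of full column rank.
2. Let $H$ be the sum of those $h_j(S)$ with $\mathrm{tr}[\widetilde\Sigma h_j(S)]\le L$.
3. Release independent samples $y_1,\dots,y_t$ from $N(0,C^\top HC+\mu I)$.
4. For $i\in X\setminus S$, return $\pi_i=\frac1{(1-\alpha/3)t}\sum_{b=1}^t\langle(C^+)^\top y_b,u_i\rangle^2$.

**Theorem 6.5** (Formal version of Theorem 1.2). *Algorithm 2 is $(\epsilon,\delta)$-DP and returns at most $k$ items. It has ratio $1-1/e-5\alpha$ and error $\widetilde O(\alpha^{-11/2}d\ln(1/\delta)/\epsilon)$. It evaluates each $h_j$ at $\widetilde O(\alpha^{-3})$ sets and takes $\widetilde O(\alpha^{-5}(nd+md^2+d^\omega))$ further time.*

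The proof is in Appendix A.

### 6.5 An Extension: Indefinite Embeddings

**Theorem 6.6** (Formal version of Theorem 1.3). *Consider a cardinality constraint and embeddings that need not be PSD.*
1. *For $\alpha\in(0,1/8]$, there is an $(\epsilon,\delta)$-DP algorithm with ratio $1-1/e-5\alpha$ and error $\widetilde O(\alpha^{-9/2}d^2\sqrt{\ln(1/\delta)}/\epsilon)$. It runs in time polynomial in $n,m,d,1/\alpha$.*
2. *For every $c\in(0,1]$ there is a constant $C_1$ with the following property. If $d\ge C_1$, $n\ge C_1k$, $\delta\le\epsilon/C_1$ and $m$ is sufficiently large, then every $(\epsilon,\delta)$-DP algorithm with ratio $c$ has error $\Omega_c(\min\{k,d^2\}/\epsilon)$.*

The proof is in Appendix B.

## 7 Differential Privacy Analysis

Sections 7.1 and 7.2 prove Theorem 6.4, with the parameters of Sections 6.2 and 6.3. Section 7.3 proves the lower bound.

### 7.1 Privacy and Running Time

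**Lemma 7.1** (Privacy). *Algorithm 1 is $\rho$-zCDP.*

*Proof.* The data enter only through the matrices $\widetilde W$. Fix the earlier releases and the data-independent randomness. Then $W_j$ depends only on user $j$, and $\|W_j\|_F\le L$ by Lemma 6.1. So the sum has sensitivity at most $2L$. By Lemma 3.3, the total privacy parameter is $T(2L)^2/(2\sigma^2)=\rho$. ∎

**Lemma 7.2** (Running time). *Algorithm 1 runs in time polynomial in $n,m,d,\log(1/\alpha)$.*

*Proof.* By Lemma 5.4 and (2), we have $|\partial_i\Psi|\le n$ and $|\partial_i\partial_l\Psi|\le n^2$ at $\theta(x)$. Also $|\theta_i'|\le e$ and $|\theta_i''|\le en$. Hence the second partial derivatives of $V_t$ are $O(n^2)$, and Lemma 5.2 implements step (a). Linear optimization over $P$ is the matroid greedy algorithm. The remaining steps are linear algebra and rounding, and $N$ and $T$ are polynomial. ∎

### 7.2 Utility

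Fix masks satisfying Lemma 6.3. They determine $x_1$. Let $O$ be an optimal set, and put
$$y=(1-\alpha)\mathbf 1_O+\alpha x_1\in P.$$

**Lemma 7.3** (Expected gain). *Conditionally on the rounds before $t$,*
$$\Lambda\,\mathbb E\langle g_t,y-x_t\rangle\ge(1-1/e-3\alpha)\,\mathrm{OPT}-G(x_t).$$

*Proof.* Write $x=x_t$, and first fix $s$. Let $U$ be the set of users whose matrix is not replaced in step (d). Let $A=\{i:\ell_i(\theta,\overline R)\le K\partial_i\Psi(\theta)\}$. By Lemma 6.1, the mean of $g_{t,i}$ over $\Gamma$ is $se^{s-1}b_i$, where
$$b_i=\mathbf 1[i\in A]\sum_{j\in U}\Delta_{f_j}(i|R)\ge0.$$

Before replacement, (2) and $\Delta_{f_j}\le1$ give
$$\mathrm{tr}[W_j]=s\sum_i\theta_i\Delta_{f_j}(i|R)\le e\Big(1+\sum_isx_i\Delta_{f_j}(i|R)\Big).$$
So Lemma 6.2 and Markov's inequality give $\Pr[j\notin U]\le\alpha$.

Lemma 6.3 gives $\Pr[i\notin A]\le\alpha$. By submodularity, $f(O\cap A)\ge\sum_{i\in O\cap A}\Delta_f(i\,|\,O\cap[i-1])$. Taking expectations gives $\mathbb Ef(O\cap A)\ge(1-\alpha)\mathrm{OPT}$. Therefore
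$$\begin{aligned}\mathbb E\langle b,\mathbf 1_O\rangle&\ge\mathbb E\sum_{j\in U}\big(f_j(O\cap A)-f_j(R)\big)\\&\ge\mathbb E\Big[f(O\cap A)-\sum_{j\notin U}f_j(O)-f(R)\Big]\\&\ge(1-2\alpha)\mathrm{OPT}-G(sx),\end{aligned}$$
where the first step uses submodularity and monotonicity, the second uses monotonicity and $f_j\ge0$, and the last uses the bounds just proved.

Since $b\ge0$, it follows that $\mathbb E\langle b,y\rangle\ge(1-3\alpha)\mathrm{OPT}-G(sx)$. By (1), we also have $\mathbb E\langle b,x\rangle\le\frac{\mathrm d}{\mathrm ds}G(sx)$. Averaging over $s$ gives
$$\begin{aligned}\Lambda\,\mathbb E\langle g_t,y-x\rangle&\ge\int_\alpha^1e^{s-1}\Big((1-3\alpha)\mathrm{OPT}-G(sx)-\frac{\mathrm d}{\mathrm ds}G(sx)\Big)\mathrm ds\\&=(1-3\alpha)(1-e^{\alpha-1})\mathrm{OPT}-G(x)+e^{\alpha-1}G(\alpha x).\end{aligned}$$
Finally, $G\ge0$ and $(1-3\alpha)(1-e^{\alpha-1})\ge(1-3\alpha)(1-1/e-\alpha)\ge1-1/e-3\alpha$. ∎

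**Lemma 7.4** (Regret). *We have $\eta\,\mathbb E\sum_{t=1}^T\langle g_t,y-x_t\rangle=O(d\Lambda)$.*

*Proof.* Define
$$D(v,x)=\Phi(x)+\langle\nabla\Phi(x),v-x\rangle-\Phi(v),\qquad Q_t=\max_{v\in P}\big\{\eta\langle g_t,v-x_t\rangle-D(v,x_t)\big\}.$$
For every $v\in P$, step (a) gives
$$V_{t+1}(v)\le V_t(x_t)+1/T+\eta\langle g_t,x_t\rangle+Q_t.$$
Apply this with $v=x_{t+1}$ for $t<T$, and with $v=y$ for $t=T$. Summing yields
$$\eta\sum_t\langle g_t,y-x_t\rangle\le\Phi(x_1)-\Phi(y)+1+\sum_tQ_t.\tag{3}$$
Since $y\ge\alpha x_1$, we have $\theta(y)\ge\alpha\theta(x_1)$. Lemma 5.4 then gives $\Phi(x_1)-\Phi(y)\le d\Lambda$. It remains to bound $Q_t$.

*Curvature.* Write $x=x_t$, $\theta=\theta(x)$ and $\lambda=\nabla\Psi(\theta)$. Then $\lambda\ge0$ and $\sum_i\lambda_i\theta_i\le d$. For $v\in P$, put $r_i=(v_i-x_i)/(x_i+1/n)\in(-1,n]$. Concavity of $\Psi$ gives $\Phi(v)\le\Phi(x)+\langle\lambda,\theta(v)-\theta\rangle$. Hence
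$$D(v,x)\ge\sum_i\lambda_i\theta_i\,\varphi(r_i),\qquad\varphi(r)=1+(1-\gamma)r-(1+r)^{1-\gamma}.$$
The function $\varphi$ is convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge\gamma/8$ on $(-1,1]$. Thus $\varphi(r)\ge\frac\gamma{16}\min\{r^2,|r|\}$.

*Noise.* For $i\notin R$, the variable $\hat u_i^\top\Gamma\hat u_i$ is centered Gaussian with standard deviation $\|\hat u_i\|^2=\ell_i(\theta,\overline R)$. Also $\|\sum_jW_j\|_F\le mL\le\sigma$. By step (f), we may therefore write $g_{t,i}=\lambda_i\xi_i$ with $|\xi_i|\le K\sigma(1+|\zeta_i|)$, where $\zeta_i$ is standard Gaussian given the earlier rounds. Consequently, given those rounds,
$$\mathbb E\xi_i^2\le4K^2\sigma^2,\qquad\mathbb E|\xi_i|^3\le8K^3\sigma^3.$$

*Combination.* For $c\ge0$ and $|r|\le n$,
$$c|r|-\frac\gamma{16}\min\{r^2,|r|\}\le\frac{4c^2}\gamma+\frac{256nc^3}{\gamma^2}.\tag{4}$$
For $|r|\le1$, this follows by maximizing a quadratic. For $|r|>1$, the left side is nonpositive unless $c>\gamma/16$, and then it is at most $cn\le cn(16c/\gamma)^2$.

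By (2), $\eta g_{t,i}(v_i-x_i)\le\lambda_i\theta_i\cdot2\eta|\xi_i||r_i|$. Applying (4) with $c=2\eta|\xi_i|$ gives
$$\begin{aligned}\mathbb EQ_t&\le d\Big(\frac{64(\eta K\sigma)^2}\gamma+\frac{2^{14}n(\eta K\sigma)^3}{\gamma^2}\Big)\\&=\frac{d\Lambda}T\Big(64+2^{14}n\sqrt{\frac\Lambda{\gamma T}}\Big)=O\Big(\frac{d\Lambda}T\Big),\end{aligned}$$
where the first step uses the moment bounds and $\sum_i\lambda_i\theta_i\le d$, the second uses the definition of $\eta$, and the last uses $T\ge n^2\Lambda/\gamma$. Substituting into (3) proves the lemma. ∎

*Proof of Theorem 6.4.* Lemmas 7.1 and 7.2 give privacy and running time. For good masks, Lemmas 5.1, 7.3 and 7.4 give
$$\mathbb Ef(S)\ge\frac1T\sum_t\mathbb EG(x_t)\ge(1-1/e-3\alpha)\mathrm{OPT}-O\Big(\frac{d\Lambda^2}{\eta T}\Big).$$
Here $\eta T=\sqrt{\gamma\Lambda\rho/2}/(KL)$ and $K,L=O(\Lambda)$. So the last term is $O(d\Lambda^{7/2}\sqrt{\ln n/\rho})$. The masks fail with probability at most $\alpha$. Since $f\ge0$, this costs at most $\alpha\,\mathrm{OPT}$. ∎

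### 7.3 A Matching Lower Bound

**Theorem 7.5** (Formal version of the lower bound in Theorem 1.1). *For every $c\in(0,1]$ there are constants $c_1,C_1>0$ with the following property. Let $C_1k\le n\le e^{c_1d}$, and let $m$ be sufficiently large. Suppose that an algorithm for the cardinality constraint $k$ has ratio $c$ and error $\mathcal E$ on all PSD instances with these parameters.*
1. *If it is $\rho$-zCDP, then $\mathcal E=\Omega_c(\min\{k,d\}\sqrt{\ln(n/k)/\rho})$.*
2. *If it is $(\epsilon,\delta)$-DP with $\delta\le\epsilon k/n$, then $\mathcal E=\Omega_c(\min\{k,d\}\ln(n/k)/\epsilon)$.*

*Proof.* Put $\tau=c/16$ and $c_1=\tau/16$, and take $C_1$ sufficiently large. This also forces $d$ to be large. Let
$$k_0=\min\{k,\lfloor\tau d/4\rfloor\},\qquad\kappa=\lfloor k/k_0\rfloor,\qquad b=\lfloor n/k\rfloor.$$

*The instance.* For each *type* $\chi\in[k_0]\times[b]$, draw an independent uniform vector $v_\chi\in\{\pm d^{-1/2}\}^d$. Create $\kappa$ items with vector $v_\chi/\sqrt\kappa$. Pad with zero vectors to obtain $n$ items. By the example in Section 3.2, the utility
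$$g_\chi(S)=1-\prod_{i\in S}\big(1-\langle u_i,v_\chi\rangle^2\big)$$
has a PSD embedding.

For each $a\in[k_0]$, choose $\chi_a\in\{a\}\times[b]$ uniformly and independently, and create a group of $w$ users with utility $g_{\chi_a}$. All other users have utility zero. Selecting all items of the types $\chi_a$ shows that $\mathrm{OPT}\ge wk_0/2$.

*A good output reveals the chosen types.* Conditionally on $v_\chi$, the variables $\sqrt d\langle v_\chi,v_{\chi'}\rangle$ with $\chi'\ne\chi$ are independent and 1-subgaussian. Each of them satisfies $\mathbb E\exp(d\langle v_\chi,v_{\chi'}\rangle^2/4)\le\sqrt2$. Hence, except with probability $n2^{k_0/2}e^{-\tau d/4}\le e^{-c_1d}\le\tau$,
$$\sum_{a:\chi_a\ne\chi}\langle v_\chi,v_{\chi_a}\rangle^2\le\tau\qquad\text{for every type }\chi.$$

Let $N_\chi$ be the fraction of the items of type $\chi$ that lie in the output $S$. Then $\sum_\chi N_\chi\le k/\kappa\le2k_0$. On the event above,
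$$f(S)\le w\sum_\chi N_\chi\sum_a\langle v_\chi,v_{\chi_a}\rangle^2\le w\Big(\sum_aN_{\chi_a}+2\tau k_0\Big).$$
We always have $f(S)\le wk_0$. Writing $p_1=k_0^{-1}\sum_a\mathbb EN_{\chi_a}$, we obtain
$$\mathbb Ef(S)\le wk_0(p_1+3\tau).\tag{5}$$

*Privacy hides the chosen types.* Choose $a$ uniformly, run the algorithm, and toss a coin with heads probability $N_{\chi_a}$. The coin shows heads with probability $p_1$.

Now change the experiment by giving group $a$ a fresh independent type from $\{a\}\times[b]$, while still testing the old type $\chi_a$. The input has its original distribution and is independent of $\chi_a$. So the heads probability becomes
$$p_0=\frac1{k_0b}\,\mathbb E\sum_\chi N_\chi\le\frac2b.$$
The two experiments differ in at most $w$ users.

Under $\rho$-zCDP, Lemma 3.3, data processing and convexity of KL give $p_1\ln(b/2)-\ln2\le w^2\rho$. Take $w=\lfloor\sqrt{\tau\ln(b/2)/(2\rho)}\rfloor$.

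Under $(\epsilon,\delta)$-DP, Lemma 3.3 gives $p_1\le e^{w\epsilon}(p_0+\delta/\epsilon)\le3e^{w\epsilon}/b$. Take $w=\lfloor\ln b/(2\epsilon)\rfloor$.

In both cases $w\ge1$ and $p_1\le\tau$ once $C_1$ is large. By (5),
$$\mathcal E\ge cwk_0/2-4\tau wk_0=cwk_0/4.$$
Since $k_0=\Omega_c(\min\{k,d\})$, both claims follow. ∎

## 8 Conclusion

For sums of utilities with PSD quadratic embeddings, the additive error of private submodular maximization is governed by $\min\{k,d\}$. The linear dependence on $d$ is achievable over every matroid. For cardinality constraints it is achievable, up to logarithmic factors, with polylogarithmically many evaluations of the embedding.

Three questions remain open. Our algorithms do not provide pure differential privacy. They need an objective that is a sum over users, whereas [LQS+23] assumes only a sensitivity bound on the scores. Finally, we do not know the right dependence on $n$ when $n$ is more than exponential in $d$.

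## References

- [AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- [AHR08] J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
- [BBDS12] J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- [BRS19] E. Balkanski, A. Rubinstein and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. SODA, 2019.
- [BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- [BV14] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.
- [CCPV11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
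- [CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- [CNN23] A. Chaturvedi, H. L. Nguyen and T. Nguyen. Streaming submodular maximization with differential privacy. ICML, 2023.
- [CNZ21] A. Chaturvedi, H. L. Nguyen and L. Zakynthinou. Differentially private decomposable submodular maximization. AAAI, 2021.
- [CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- [CVZ10] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
- [DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
- [FMZ19] M. Fahrbach, V. Mirrokni and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. SODA, 2019.
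- [FW14] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
- [GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.
- [GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
- [Jag13] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- [LQS+23] B. Liu, L. Qin, Z. Song, Y. Wang and J. Zhao. Toward highly efficient and private submodular maximization via matrix-based acceleration. arXiv preprint, first version May 2023.
- [MBKK17] M. Mitrovic, M. Bun, A. Krause and A. Karbasi. Differentially private submodular maximization: Data summarization in disguise. ICML, 2017.
- [NTZ13] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.
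- [NWF78] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.
- [RY20] A. Rafiey and Y. Yoshida. Fast and private submodular and $k$-submodular functions maximization with matroid constraints. ICML, 2020.
- [Tro11] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.
- [ZDC+22] Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.
- [ZM26] R. Zadicario and T. Milo. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951, 2026.

## Appendix

**Roadmap.** Appendix A analyzes the fast algorithm, and Appendix B treats indefinite embeddings. Both use the parameters of Section 6.4.

## A Omitted Proofs for the Fast Algorithm

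Theorem 6.5 follows from Lemmas A.2 to A.5.

Every round that is not good shrinks $X$ by a factor $1-\alpha$, so there are at most $N_{\rm bad}$ such rounds. Every good round makes $s$ draws, and there are at most $k$ draws in total. Since $k/s\le N_{\rm bad}/\alpha$, Algorithm 2 always stops within $T=\widetilde O(\alpha^{-3})$ rounds.

**Definition A.1.** A call $\mathrm{Estimate}(S,X)$ is *accurate with slack $E$* if $\pi_i\ge\Delta_f(i|S)$ for all $i\in X\setminus S$, and
$$\frac s{|X|}\sum_{i\in X\setminus S}\pi_i\le(1+\alpha)\frac s{|X|}\sum_{i\in X}\Delta_f(i|S)+E.$$

**Lemma A.2** (Correctness). *Suppose that, with probability at least $1-\alpha$, all calls are accurate with slack $E$. Then $\mathbb Ef(S)\ge(1-1/e-5\alpha)\mathrm{OPT}-TE-1$.*

*Proof.* After the algorithm stops, append empty draws until there are exactly $k$ draws. Let $S_a$ be the set after $a$ draws. Let $Z_a$ be the expected gain of draw $a+1$, given everything before it. Put $w_a=(1-1/k)^{k-1-a}$, so that $w_a\le1$ and $\sum_{a<k}w_a\ge(1-1/e)k$. Telescoping gives
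$$\mathbb Ef(S_k)=\mathbb E\sum_{a=0}^{k-1}w_a\big(Z_a+f(S_a)/k\big).\tag{6}$$
Every summand is nonnegative. We bound the sum on an outcome in which all calls are accurate.

An item leaves $X$ only if it lies in $S$ or its marginal gain is below $\tau$. So all marginal gains are at most $\tau$ at the end of level $\tau$, and at most $(1+\alpha)\tau$ throughout that level. For the first level, the latter bound is $m$. Hence $\mathrm{OPT}-f(S_a)\le k(1+\alpha)\tau$ during level $\tau$.

In a good round, accuracy and $|X'|\ge(1-\alpha)|X|$ imply that, at the time of the call,
$$\frac1{|X|}\sum_{i\in X}\Delta_f(i|S)\ge\frac{1-\alpha}{1+\alpha}\tau-\frac Es.$$
The left side is the expected gain of the round's last draw. By submodularity, the expected gains of its earlier draws are at least as large. So every draw of a good round satisfies
$$Z_a+\frac{f(S_a)}k\ge\frac{(1-3\alpha)\mathrm{OPT}}k-\frac Es-\frac1k.\tag{7}$$

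If the algorithm finishes its last level, then $f(S)\ge\mathrm{OPT}-1$, and the empty draws also satisfy (7). Otherwise there are at most $s-1$ empty draws. Thus (7) fails for at most $(N_{\rm bad}+1)(s-1)\le2\alpha k$ draws. Substituting into (6) gives
$$\mathbb Ef(S)\ge(1-\alpha)(1-1/e-2\alpha)(1-3\alpha)\mathrm{OPT}-kE/s-1.$$
Since $k/s\le T$, the lemma follows. ∎

**Lemma A.3** (Accuracy). *With probability at least $1-\alpha$, all calls are accurate with slack $E=2\mu d$.*

*Proof.* Condition on the history before a round. Apply Lemma 6.2 with $z=\frac s{|X|}\mathbf 1_X$ and take a union bound over users. With probability at least $1-\beta$,
$$\mathrm{tr}[\Sigma h_j(S)]=\frac s{|X|}\sum_{i\in X}\Delta_{f_j}(i|S)\le\frac L2\qquad\text{for all }j.\tag{8}$$
With probability at least $1-\beta$, we also have $\Sigma\preceq\widetilde\Sigma\preceq2\Sigma$. On these two events, no user is omitted from $H$.

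By Lemma 6.1, each $\langle y_b,C^+u_i\rangle$ is then centered Gaussian with variance
$$\nu_i=\Delta_f(i|S)+\mu\,u_i^\top\widetilde\Sigma^+u_i.$$
The mean of $t$ independent squared standard Gaussians lies in $[1-\alpha/3,1+\alpha/3]$, except with probability $2e^{-t\alpha^2/72}\le\beta/n$. So with probability at least $1-\beta$, we have $\nu_i\le\pi_i\le(1+\alpha)\nu_i$ for all $i\in X\setminus S$. Finally,
$$\frac s{|X|}\sum_{i\in X\setminus S}u_i^\top\widetilde\Sigma^+u_i=\mathrm{tr}[\widetilde\Sigma^+\Sigma]\le d.$$
The total failure probability is at most $3\beta T=\alpha$. ∎

By Lemmas A.2 and A.3, the error is at most $2T\mu d+1=\widetilde O(\alpha^{-11/2}d\ln(1/\delta)/\epsilon)$.

**Lemma A.4** (Privacy). *Algorithm 2 is $(\epsilon,\delta)$-DP.*

*Proof.* Consider the transcript of all draws, sketches and Gaussian samples. Given its past, only a Gaussian sample has a law that depends on the data. Let $A$ and $A'$ be its covariances on two neighbors.

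Each retained matrix $C^\top h_j(S)C$ is PSD with trace at most $L$, whether or not the sketch is accurate. So $\|A-A'\|_F\le2L$, and also $A\succeq\mu I$. The eigenvalues $\xi_a$ of $A^{-1/2}(A'-A)A^{-1/2}$ therefore satisfy
$$p^2\sum_a\xi_a^2\le(2Lp/\mu)^2=1/(4tT).$$

Let $r$ be the density ratio of $N(0,A)$ to $N(0,A')$. Then
$$\mathbb E_{y\sim N(0,A)}\,r(y)^{p-1}=\prod_a\frac{(1+\xi_a)^{p/2}}{(1+p\xi_a)^{1/2}}\le\exp\Big(\frac{p^2}2\sum_a\xi_a^2\Big)\le e^{1/(tT)},$$
where the first step is a Gaussian integral, and the second uses $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$.

There are at most $tT$ samples. By iterated conditioning, the likelihood ratio of the transcript has $(p-1)$-th moment at most $e$. By Markov's inequality, this ratio exceeds $e^\epsilon$ with probability at most $e^{1-(p-1)\epsilon}=\delta$. The output is a function of the transcript, so it is $(\epsilon,\delta)$-DP. ∎

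**Lemma A.5** (Running time). *Algorithm 2 evaluates each $h_j$ at most $T$ times and takes $\widetilde O(\alpha^{-5}(nd+md^2+d^\omega))$ further time.*

*Proof.* In one call, the sketch costs $\widetilde O(nd+d^\omega)$ and forming $H$ costs $O(md^2)$. The matrix products, the pseudoinverse and the factorizations cost $\widetilde O(d^\omega)$ by block elimination. Computing the vectors $(C^+)^\top y_b$ and all scores costs $O(t(d^2+nd))$. There are at most $T=\widetilde O(\alpha^{-3})$ calls, and $t=\widetilde O(\alpha^{-2})$. ∎

## B An Extension: Indefinite Embeddings

For an indefinite matrix, the trace no longer controls the Frobenius norm. We replace leverage scores by Lewis weights.

**Lemma B.1** (Lewis weights, [CP15]). *For nonzero vectors $v_i$ spanning a space of dimension $r$, there are weights $w_i^*>0$ with*
$$(w_i^*)^2=v_i^\top\Big(\sum_lv_lv_l^\top/w_l^*\Big)^+v_i,\qquad\sum_iw_i^*=r.$$
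*They can be approximated within any constant factor greater than one in polynomial time.*

*Proof of Theorem 6.6, part 1.* We run Algorithm 2 with a different estimator. For $i\in X\setminus S$, let $v_i=\frac s{|X|}\mathrm{vec}(u_iu_i^\top)$. If $v_i=0$, set $\pi_i=0$ and ignore $i$.

Compute weights with $2w_i^*\le w_i\le4w_i^*$, and put $M=\sum_iv_iv_i^\top/w_i$. Then $v_i^\top M^+v_i\le w_i^2$ and $\sum_iw_i\le4d^2$.

Let $a_j=\mathrm{vec}(h_j(S))$ and $b_j=M^{1/2}a_j$. By Cauchy–Schwarz, $|\langle v_i,a_j\rangle|\le w_i\|b_j\|$. Hence
$$\|b_j\|^2=\sum_i\frac{\langle v_i,a_j\rangle^2}{w_i}\le\|b_j\|\sum_i|\langle v_i,a_j\rangle|=\|b_j\|\cdot\frac s{|X|}\sum_{i\in X}\Delta_{f_j}(i|S).$$
The bound (8) does not use positive semidefiniteness. So with probability at least $1-\beta$, every user has $\|b_j\|\le L$.

Set $\rho=\epsilon^2/(9\ln(1/\delta))$ and $\sigma=L\sqrt{2T/\rho}$. Release
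$$\widetilde b=\sum_{j:\|b_j\|\le L}b_j+N(0,\sigma^2I).$$
By Lemma 3.3, the whole algorithm is $(\epsilon,\delta)$-DP. Return
$$\pi_i=\frac{|X|}s\Big(\big\langle(M^+)^{1/2}v_i,\widetilde b\big\rangle+\sigma w_i\sqrt{2\ln(2n/\beta)}\Big).$$

If no user is omitted, the inner product is Gaussian with mean $\frac s{|X|}\Delta_f(i|S)$ and standard deviation at most $\sigma w_i$. So with probability at least $1-2\beta$, the call is accurate with slack $8d^2\sigma\sqrt{2\ln(2n/\beta)}$. A union bound and Lemma A.2 give the claimed error. ∎

*Proof of Theorem 6.6, part 2.* We modify the instance in Theorem 7.5. Take $b=C_1$ to be a large integer, and let
$$k_0=\min\{k,\lfloor d(d+1)/(2b)\rfloor\},\qquad\kappa=\lfloor k/k_0\rfloor.$$
There are at most $d(d+1)/2$ types. Rank-one matrices span the symmetric matrices, so we can choose the vectors $v_\chi$ such that the matrices $v_\chi v_\chi^\top$ are linearly independent. There are then symmetric matrices $A_\chi$ with $v_{\chi'}^\top A_\chi v_{\chi'}=\mathbf 1[\chi=\chi']$.

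Let $g_\chi(S)$ be the fraction of the items of type $\chi$ that lie in $S$. This utility has the constant embedding $A_\chi$. With the users chosen as before, $\mathrm{OPT}=wk_0$ and $\mathbb Ef(S)=wk_0p_1$.

The privacy argument is unchanged, because $\delta/\epsilon\le1/b$. For $w=\lfloor\ln b/(2\epsilon)\rfloor$, it gives $p_1\le3/\sqrt b\le c/2$. Hence $\mathcal E\ge cwk_0/2=\Omega_c(\min\{k,d^2\}/\epsilon)$. ∎
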